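# STABLE RECOVERY OF LOW-RANK QUATERNION MATRICES UNDER DENSE SYMMETRIC ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the recovery of an $n\times n$ quaternion or pure quaternion matrix $L_0$, with rank and coherence $n^{o(1)}$, when almost all entries are grossly corrupted. The errors are additive and independent, and their laws are invariant under sign changes and permutations of the channels. Their magnitudes are arbitrary, except that each is at most $\sigma$ with probability at least $\alpha$. If $\|L_0\|_\infty\le 2^n\sigma$ and $\alpha n$ exceeds an explicit factor $\Lambda=n^{o(1)}$, a polynomial-time algorithm recovers every entry to within $\sigma\sqrt{\Lambda/(\alpha n)}$ with high probability. Up to the factor $\sqrt\Lambda$, this is optimal even when the corrupted positions are known. For identically distributed errors, the Frobenius error is optimal up to a constant. In contrast, a root mean square error $o(\sigma)$ requires $\alpha\gg n^{-1/2}$ for real matrices, and $\alpha\gg n^{-3/4}$ for methods that treat the color channels separately.

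**Key words:** *low-rank quaternion matrix, robust principal component analysis, dense error correction, color image, minimax rate*

**Mathematics Subject Classification:** *15A83, 15B33, 62F35, 90C22*

## 1 Introduction

A basic problem in data analysis is to recover a low-rank matrix after some of its entries, at unknown positions, have been grossly corrupted. Candès et al. in [2] showed that principal component pursuit (PCP) solves it exactly when a small constant fraction of the entries is corrupted. Zhou et al. in [23] proved stability under noise, and Chen et al. in [4] obtained near-optimal rates for random noise.

Much denser errors can be corrected if their signs are random. Let $\alpha$ be the fraction of entries that escape gross corruption in an $n\times n$ matrix of rank $r$ and coherence $\mu$. Ganesh et al. in [10] allowed any constant $\alpha>0$, and Chen et al. in [5] allowed $\alpha\ge C(\mu r\log^6 n/n)^{1/2}$. When the remaining entries carry noise of size $\sigma$, d'Orsi et al. in [9] obtained the Frobenius error $O((\sigma+\|L_0\|_\infty)\sqrt{nr}/\alpha)$. They also proved that a condition $\alpha\gtrsim\sqrt{r/n}$ is necessary. With known positions, the optimal error would be of order $\sigma\sqrt{nr/\alpha}$, and $\alpha$ could be close to $1/n$. Thus, for real matrices, errors are polynomially more costly than erasures.

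A color image is naturally a pure quaternion matrix. Jia, Ng and Song in [12] extended exact recovery to quaternion matrices, Li and Zhang in [15] extended the stability theorem of [23], and Chen and Ng in [3] gave error bounds for pure quaternion completion. The motivation for these models is that the three channels should be processed together. However, the guarantees parallel the real ones, and they do not show that joint processing achieves anything that real methods cannot.

We prove that it does. For independent errors with symmetrically distributed channels, and for $\mu r=n^{o(1)}$, quaternion errors cost no more than erasures, up to a factor $n^{o(1)}$. In particular, $n^{1+o(1)}$ lightly perturbed pixels at unknown random positions suffice for stable recovery in polynomial time, whereas a real matrix needs order $n^{3/2}$. The error magnitudes are arbitrary and may differ from pixel to pixel. No condition number enters. We also show that neither channel-by-channel processing nor quaternion PCP reaches this threshold.

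The gain comes from the number $d$ of channels in a pixel. The divergence of the Cauchy score $x/(1+|x|^2)$ on $\mathbb R^d$ dominates its squared modulus, up to a constant, exactly when $d\ge3$. The benefit of several coordinates is known for estimating a single mean with unknown variances; see Neyman and Scott [19], Chierichetti et al. [7], and Compton and Valiant [8]. Applying a score before a spectral estimate is also known for real i.i.d. noise [17].

For matrices with arbitrary error magnitudes, two further difficulties arise. First, the score gives each pixel an unknown weight. We equalize these weights by the boosting argument of [21], in the spirit of the reweighting used for semi-random matrix completion [6, 13]. Second, the scale of the score must be lowered repeatedly, and a row that falls behind looks like gross error at the next scale. Our main tool against this is a computable error bound for individual rows and columns, obtained from short walks on the reweighted pixels.

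Section 2 collects notation and known facts. Section 3 states the model and the theorems and then proves them. Section 4 discusses the limits of the results.

## 2 Preliminaries

Let $\mathbb Q$ be the quaternion algebra. Let $\mathbb V$ be either the pure quaternions ($d=3$) or $\mathbb Q$ itself ($d=4$), identified with $\mathbb R^d$. The $d$ coordinates are called *channels*, and $\Pi$ is the entrywise orthogonal projection onto $\mathbb V$.

We write $\|X\|$, $\|X\|_F$, $\|X\|_*$, $\|X\|_1$ and $\|X\|_\infty$ for the spectral, Frobenius, nuclear, entrywise $l_1$ and entrywise maximum norms. The $i$th row of $X$ is $X_i$, and $\|X\|_{2,\infty}=\max_i\|X_i\|$. The four real components of $X$ are denoted by $X^{(c)}$, and $\circ$ is the entrywise product. A *line* is a row or a column. For a vector $x$ of length $n$, put $\operatorname{rms}(x)=\|x\|/\sqrt n$. The letters $c,C$ denote positive absolute constants.

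Every quaternion matrix has a singular value decomposition (QSVD) [22, Theorem 7.2]. Let $\mathcal T_\theta(X)$ be the part of the QSVD of $X$ with singular values at least $\theta$. Weyl's inequalities and the Schur test hold as for real matrices. If $X$ has rank $r$, then each $X^{(c)}$ has real rank at most $4r$. As usual, a QSVD or an explicit semidefinite program of polynomial size counts as a polynomial-time operation.

Let $\mathcal G$ be the set of real $n\times n$ matrices $(\langle x_i,y_j\rangle)_{ij}$, where $x_i,y_j$ are real vectors of norm at most one. It is convex and symmetric. For real $B$, put
$$\|B\|_G=\max_{F\in\mathcal G}\sum_{i,j}B_{ij}F_{ij},\qquad \mathcal H(B)=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.$$

**Proposition 2.1** (Grothendieck's inequality and semidefinite duality; see [20])**.** *We have $\|B\|_G\le2\max_{x,y\in\{\pm1\}^n}x^TBy$. Moreover, a semidefinite program gives $y\in\mathbb R_+^{2n}$ with $\sum_v y_v=2\|B\|_G$ and $\operatorname{diag}(y)\succeq\mathcal H(B)$.*

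**Proposition 2.2.** *Let $H$ be real, with rank at most $p$ and $\|H\|_\infty\le a$. Then $H\in pa\,\mathcal G$. For every real $B$, we have $\|B\circ H\|_G\le pa\|B\|_G$ and $\|B\circ H\|\le pa\|B\|$.*

*Proof.* Choose rows of $H$ that form a basis of maximal volume for its row space. By Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$. So $H$ is a sum of at most $p$ matrices $axy^T$ with $\|x\|_\infty,\|y\|_\infty\le1$. Each $xy^T$ lies in $\mathcal G$, and entrywise multiplication by it increases neither norm. □

**Proposition 2.3** ([1, Corollary 3.12 and Remark 3.13])**.** *Let a real $n\times n$ matrix $X$ have independent centered entries, bounded by $b$ and with variances at most $v$. Then $\|X\|\le C(\sqrt{nv}+b\sqrt{\log n})$ with probability at least $1-n^{-20}$.*

We also use Bernstein's inequality. A sum of independent centered real variables, bounded by $b$ and with total variance $v$, is at most $C(\sqrt{vx}+bx)$ in absolute value with probability at least $1-2e^{-x}$.

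## 3 Main Model and Result

### 3.1 Quaternion recovery under dense errors

Let $n\ge2$. We observe
$$M=L_0+S_0+Z_0,\qquad L_0,S_0,Z_0\in\mathbb V^{n\times n}. \tag{3.1}$$
Here $L_0$ is low-rank, $S_0$ is the random error, and $Z_0$ is an arbitrary fixed perturbation with $\|Z_0\|_\infty\le\delta$. Let $L_0=U\Sigma V^*$ be the compact QSVD, and put $P_U=UU^*$ and $P_V=VV^*$.

**Assumption 3.1.** We have $\operatorname{rank}(L_0)\le r$ and $\|U\|_{2,\infty},\|V\|_{2,\infty}\le\nu:=\sqrt{\mu r/n}$, where $\mu,r\ge1$.

**Assumption 3.2.** The entries of $S_0$ are independent. The law of each entry $S$ is invariant under sign changes and permutations of the channels, and $\mathbb P(|S|\le\sigma)\ge\alpha$.

The laws are unknown and may vary from entry to entry. For example, each entry may be left clean with probability $\alpha$, and otherwise receive an error of arbitrary prescribed modulus in a uniformly random direction. This is the quaternion form of the random sign model of [5, 9, 10].

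**Theorem 3.1.** *There are an absolute constant $C_0$ and a randomized polynomial-time algorithm with the following property. Put*
$$\Lambda=\exp\Big(C_0\sqrt{\log n\,\log(2\mu r)}\Big).$$
*Suppose that Assumptions 3.1 and 3.2 hold, that $\alpha\ge\Lambda/n$ and $\sigma+\delta>0$, and that $\|L_0\|_\infty\le2^n(\sigma+\delta)$. Given $M,r,\mu,\alpha,\sigma,\delta$, the algorithm returns $\hat L$ such that, with probability at least $1-n^{-10}$,*
$$\|\hat L-L_0\|_\infty\le\sqrt\Lambda\left(\frac{\sigma}{\sqrt{\alpha n}}+\delta\right).$$

Note that $\Lambda=n^{o(1)}$ whenever $\mu r=n^{o(1)}$. If the good entries are noiseless and a bound $B\ge\|L_0\|_\infty$ is known, we may take $\sigma=2^{-n}B$ and obtain an exponentially small error.

**Theorem 3.2.** *Suppose in addition that $\delta=0$ and that the entries of $S_0$ are identically distributed. Then one further step gives a matrix $\hat L$ of rank at most $r$ such that, with probability at least $1-n^{-10}$,*
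$$\|\hat L-L_0\|_F\le C\sigma\sqrt{nr/\alpha}.$$

The next theorem shows that these rates are optimal, and that fewer channels cannot attain them. In it, the entries lie in a $d$-dimensional real subspace of $\mathbb Q$ containing $\mathbf i$.

**Theorem 3.3.** *Let $r$ divide $n$, and let $1/n\le\alpha\le1/2$, $\sigma>0$ and $Z_0=0$. In each case below there is a rotation-invariant law with $\mathbb P(|S|\le\sigma)\ge\alpha$ for which the following holds under i.i.d. errors. For every estimator, some $L_0$ satisfying Assumption 3.1 with $\mu=2$ and $\|L_0\|_\infty\le Cn^2\sigma$ gives*
$$\|\hat L-L_0\|_F^2\ge c\,\sigma^2nr/\mathcal J$$
*with probability at least $1/7$.*

| Case | Data available to the estimator | $\mathcal J$ |
|---|---|---|
| (a) | $d=3$ or $4$, and the positions of all errors larger than $\sigma$ | $\alpha$ |
| (b) | $d=2$ | $\alpha/\log(1/\alpha)$ |
| (c) | $d=3$, with the $\mathbf i$-channel estimated from that channel alone | $\alpha^{4/3}$ |
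| (d) | $d=1$ | $\alpha^2$ |

Case (d) is essentially the obstruction in [9]. The exponent in (c) appears in mean estimation [16]. Thus a root mean square error $o(\sigma)$ requires $\alpha\gg(r/n)^{1/2}$ for real matrices, and $\alpha\gg(r/n)^{3/4}$ for channel-by-channel methods.

The convex program of [12, 15] also stops at the real threshold, even without noise.

**Proposition 3.4.** *Let all entries of $L_0$ equal $\mathbf i$. Let the entries of $S_0$ be independent, each equal to zero with probability $\alpha=o(n^{-1/2})$ and otherwise a uniformly distributed unit pure quaternion. With probability tending to one, there is no $\lambda>0$ for which $(L_0,S_0)$ minimizes $\|L\|_*+\lambda\|S\|_1$ subject to $L+S=L_0+S_0$.*

### 3.2 The score and the truncated QSVD

For a scale $\epsilon>0$ and $x\in\mathbb V$, define
$$w(x)=\frac{\epsilon^2}{\epsilon^2+|x|^2},\qquad \psi(x)=w(x)x,\qquad \varphi(x)=\frac1d\operatorname{div}\psi(x)=w(x)\Big(1-\frac2d\big(1-w(x)\big)\Big).$$
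Since $d\ge3$,
$$w/3\le\varphi\le w\le1,\qquad |\psi|\le\epsilon/2,\qquad |\psi|^2\le\epsilon^2w\le3\epsilon^2\varphi. \tag{3.2}$$
This is the only place where we use $d\ge3$.

**Lemma 3.5.** *Let $\epsilon\ge\sigma$, let $S$ be an entry of $S_0$, and put $\kappa(h)=\mathbb E\varphi(S+h)$. For $h\in\mathbb V$ with $|h|\le\epsilon$, we have $\alpha/24\le\kappa(h)\le1$ and*
$$|\mathbb E\psi(S+h)-\kappa(h)h|\le C\kappa(h)\frac{|h|^3}{\epsilon^2},\qquad |\kappa(h)-\kappa(0)|\le C\kappa(0)\frac{|h|^2}{\epsilon^2}.$$

*Proof.* The function $\sqrt{\epsilon^2+|x|^2}$ is 1-Lipschitz and at least $\epsilon$. Hence $w(x)/4\le w(x+h)\le4w(x)$. Since $\mathbb Ew(S)\ge\alpha/2$, (3.2) gives the bounds on $\kappa(h)$. It also shows that $\kappa(h)$ is comparable to $\mathbb Ew(S)$.

The Jacobian of $\psi$ is $wI-2w^2xx^T/\epsilon^2$. By the invariance in Assumption 3.2, its expectation at $S$ is a multiple of the identity, so it equals $\kappa(0)I$. The function $h\mapsto\mathbb E\psi(S+h)$ is odd, and $\kappa$ is even. The third derivatives of $\psi$ and the second derivatives of $\varphi$ are bounded by $Cw/\epsilon^2$. Taylor's formula gives both estimates. □

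The next lemma is a quaternion version of an estimate of the type used in [18].

**Lemma 3.6.** *Let $X=L_0+N$, where every line of $N$ has $l_1$-norm at most $\tau$, and $\tau>0$. Then $\mathcal T_{2\tau}(X)$ has rank at most $r$, and $\|\mathcal T_{2\tau}(X)-L_0\|_\infty\le18\nu^2\tau$.*

*Proof.* The Schur test gives $\|N\|\le\tau$, so the rank bound follows from Weyl's inequality. Write $\mathcal T_{2\tau}(X)=\hat U\hat\Sigma\hat V^*$ and $\hat P=\hat V\hat V^*$. Put
$$B=L_0\hat V\hat\Sigma^{-1}=\hat U-N\hat V\hat\Sigma^{-1}.$$
Then $\|B\|\le3/2$ and $B=P_UB$. Hence $\|\hat U\|_{2,\infty}\le\frac32\nu+\frac12\|\hat V\|_{2,\infty}$. The same holds with $\hat U$ and $\hat V$ exchanged, so both norms are at most $3\nu$.

We have $\mathcal T_{2\tau}(X)-L_0=N\hat P-E$, where $E=L_0(I-\hat P)$. Here $\|N\hat P\|_\infty\le9\nu^2\tau$ and $\|E\|\le3\tau$. Since $\hat V^*=\hat\Sigma^{-1}\hat U^*X$ and $L_0(I-P_V)=0$,
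$$E=EP_V-B\hat U^*N(I-P_V).$$
So every column of $E$ has norm at most $3\tau\nu+\frac32(3\tau\nu+\tau\nu)=9\tau\nu$. Finally, $E=P_UE$ gives $\|E\|_\infty\le9\nu^2\tau$. □

### 3.3 Main result

We first fix the parameters. Let $C_1$ be a sufficiently large absolute constant, and set
$$A=C_1\mu r,\quad k=\Big\lceil\sqrt{\log n/\log A}\Big\rceil,\quad \zeta=A^{-10k}n^{-1/k},\quad \eta=\zeta^8,\quad q=\eta^4,$$
$$a_*=\eta^{-4}\Big(\frac{\sigma}{\sqrt{\alpha n}}+\delta\Big).$$
We have $\zeta^{-1}\ge C_1e^{\sqrt{\log n}}$, so $\zeta\log^2n$ is smaller than any prescribed absolute constant when $C_1$ is large. Also $\log(1/\zeta)\le10\log A+11\sqrt{\log n\log A}$, and $\Lambda\le n$ forces $\mu r\le n$. So we can choose $C_0$ such that
$$\eta^{-16}\le\Lambda\le\alpha n. \tag{3.3}$$

The algorithm runs in *epochs*. At the start of an epoch all pixels are unused. A *batch* selects each unused pixel independently with probability $q$ and reveals $M$ there. The selected pixels then become used. An epoch draws at most $\lfloor\eta^{-3}/2\rfloor$ batches. By the Chernoff bound, except with probability $n^{-20}$,
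$$\text{each line contains at most }\eta n\text{ used pixels throughout the epoch.} \tag{3.4}$$

We analyze an epoch whose starting matrix is independent of $S_0$. Conditionally on the past, the errors at unused pixels are then independent and have their original laws. We never condition on (3.4); its failure is counted as one exceptional event.

Let $\mathcal F_0$ be a symmetric set of at most $n^3$ vectors in $[-1,1]^n$ that contains the all-ones vector. A *task* is one of the following:

- a block $\mathcal I=I\times J$, with $m=n^2$ and $\mathcal F=\mathcal G$;
- a subset $\mathcal I$ of one line, with $m=n$ and $\mathcal F=\mathcal F_0$.

**Lemma 3.7.** *Let a task, the set $\mathcal F_0$ and a matrix $L\in\mathbb V^{n\times n}$ be determined by the past. Suppose that $\|L-L_0\|_\infty\le a$, where $a\ge a_*$. Using at most $C\eta^{-2}\log n$ batches, one can compute a real matrix $W\ge0$ and a matrix*
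$$Y=W\circ L_0+\Xi,$$
*both supported on $\mathcal I$. Unless (3.4) fails or an event of probability $n^{-20}$ occurs, they satisfy:*

1. *$\sum_{\mathcal I}(W-1)f\le4\eta m$ for all $f\in\mathcal F$.*
2. *Along each line, $|\sum\Xi f|\le2\eta a\,(n+\sum W)$ for all $f\in\mathcal F_0$.*
3. *For a block, $\|\Xi^{(c)}\|_G\le10\eta an^2$ for each component $c$.*

*Tasks on distinct rows, or on distinct columns, may share their batches.*

*Proof.* Take $\epsilon=\max\{\sigma,a/\eta\}$, and put $H=L_0-L$ and $R=M-L$. Let $\kappa_{ij}=\kappa(H_{ij}+(Z_0)_{ij})$, computed with the law of $(S_0)_{ij}$. Lemma 3.5 applies because $a+\delta\le2a\le\epsilon$.

We maintain multipliers $0<g_{ij}\le24/\alpha$, initially equal to one. In each round, draw a batch with indicators $\chi_{ij}$. On $\mathcal I$, set
$$W_{ij}=q^{-1}\chi_{ij}g_{ij}\varphi(R_{ij}),\qquad Y_{ij}=q^{-1}\chi_{ij}g_{ij}\psi(R_{ij})+W_{ij}L_{ij}.$$
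Compute $\Delta=\max_{f\in\mathcal F}\sum_{\mathcal I}(W-1)f$. If $\Delta\le4\eta m$, return $W$ and $Y$. Otherwise take a maximizer $f$ and replace $g_{ij}$ by $\min\{24/\alpha,\ g_{ij}e^{-\eta f_{ij}/4}\}$.

*Concentration.* Condition on the past of a round. The mean $\bar W$ of $W$ equals $g\kappa$ at unused pixels of $\mathcal I$, and zero elsewhere. On $\mathcal I$ we have $\Xi=q^{-1}\chi g\,(\psi(R)-\varphi(R)H)$. By (3.2), Lemma 3.5 and $\delta\le\eta^4a$, the following hold entrywise:
$$W,\ \frac{|\Xi|}{\epsilon}\le\frac{24}{q\alpha},\qquad \mathbb EW^2,\ \frac{\mathbb E|\Xi|^2}{\epsilon^2}\le\frac{C\bar W}{q\alpha},\qquad |\mathbb E\Xi|\le C\eta^2a\bar W.$$
Put $\beta=\sqrt{\log n/(q\alpha n)}$. By (3.3) and $a\ge a_*$, we have $\beta\le\eta^6\sqrt{\log n}$ and $\epsilon\beta\le\eta^2a\sqrt{\log n}$.

Let $\omega=\sum_{\mathcal I}\bar W$. For a fixed $f$ with entries in $[-1,1]$, Bernstein's inequality with $x=C(m/n)\log n$ gives
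$$\Big|\sum_{\mathcal I}(W-\bar W)f\Big|\le C\beta(\omega+m)\le\frac{\eta}{100}(\omega+m),\qquad \Big|\sum_{\mathcal I}\Xi f\Big|\le\eta a(\omega+m). \tag{3.5}$$
We take a union bound over the rounds and over the following choices. For each line, we use (3.5) with $m=n$, with $\omega$ the sum along that line, and with all $f\in\mathcal F_0$. For a block, we also use it with all rank-one sign matrices. By Proposition 2.1, it then holds on $\mathcal G$, for each real component, with twice the constants.

Taking $f=1$ along a line gives $\omega+n\le2(n+\sum W)$, which proves assertion 2. Taking $f=1$ on $\mathcal I$ gives
$$\omega+m\le4m+2\Delta. \tag{3.6}$$
At termination this is at most $5m$, which proves assertion 3. Assertion 1 is the stopping rule.

*Termination.* Let $\Phi$ be the sum of $g\kappa-1-\log(g\kappa)\ge0$ over the unused pixels of $\mathcal I$. Initially $\Phi\le m\log(24/\alpha)$. Removing pixels does not increase $\Phi$. Neither does the cap on $g$, because $24\kappa/\alpha\ge1$.

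Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, an update changes $\Phi$ by at most
$$-\frac\eta4\sum_{\text{unused}}(\bar W-1)f+\frac{\eta^2}{16}\omega\le-\frac\eta4\Big[\Delta-\eta m-\Big(\frac{\eta}{50}+\frac\eta4\Big)(4m+2\Delta)\Big].$$
Here we used (3.4), (3.5) and (3.6). When $\Delta>4\eta m$, the right side is at most $-\eta^2m/4$. So there are at most $C\eta^{-2}\log n$ rounds. □

The next theorem is the central step. It halves the error at every entry.

**Theorem 3.8.** *Let $L'$ be determined by the past, with $\|L'-L_0\|_\infty\le a_0$ and $a_0\ge a_*$. Using at most $C\eta^{-2}\log n$ batches, one can compute $L''$ in polynomial time such that*
$$\|L''-L_0\|_\infty\le a_0/2,$$
*unless (3.4) fails or an event of probability $n^{-18}$ occurs.*

*Proof.* Put $L=\Pi\,\mathcal T_{2na_0}(L')$, $H=L_0-L$ and $a=Aa_0$. By Lemma 3.6, $\|H\|_\infty\le a$, and each $H^{(c)}$ has rank at most $8r$. We apply Lemma 3.7 with this $L$ to $2n+2$ tasks, and assume its conclusions for all of them.

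**1) An estimate that is accurate on most lines.** Run the task for the whole matrix, and put $X=Y-W\circ L=W\circ H+\Xi$. By Proposition 2.2,
$$H^{(c)}\in8ra\,\mathcal G,\qquad \|X^{(c)}-H^{(c)}\|_G\le42r\eta an^2.$$
Let $\tilde H^{(c)}$ minimize $\|X^{(c)}-\tilde H^{(c)}\|_G$ over $8ra\,\mathcal G$. Then $\tilde H^{(c)}-H^{(c)}\in16ra\,\mathcal G$, so
$$\|\tilde H^{(c)}-H^{(c)}\|_F^2\le16ra\,\|\tilde H^{(c)}-H^{(c)}\|_G\le Cr^2\eta a^2n^2.$$
Thus $\tilde L=L+\tilde H$ satisfies $\|\tilde L-L_0\|_F\le\zeta^3an$.

Put $\theta=\zeta^2an$, and let
$$L_1=\mathcal T_\theta(\tilde L)=\hat U\hat\Sigma\hat V^*,\qquad D=L_0-L_1.$$
Then $\operatorname{rank}(L_1)\le r$ and $\|D\|\le2\theta$, so $\|D\|_F\le\zeta an$. For a line $v$, let $\rho_v$ be the rms of $D$ along $v$. These numbers are unknown to the algorithm, but
$$\sum_{\text{rows}}\rho_v^2=\sum_{\text{columns}}\rho_v^2\le\zeta^2a^2n. \tag{3.7}$$
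Also $(I-P_V)\hat V=(I-P_V)(\tilde L-L_0)^*\hat U\hat\Sigma^{-1}$. This identity and its analogue for $\hat U$ give
$$\|(I-P_V)\hat V\|_F\le\zeta,\qquad \|(I-P_U)\hat U\|_F\le\zeta. \tag{3.8}$$

Call column $j$ *regular* if $\|\hat V_j\|\le2\nu$ and the rms of $L_1-L$ along it is at most $2a$. Define regular rows in the same way, using $\hat U$. The algorithm can compute the sets $I_0$ and $J_0$ of regular rows and columns. Regular lines have $\rho_v\le3a$. Since $\|P_V\hat V\|_{2,\infty}\le\nu$, (3.7) and (3.8) show that $J_0$ omits at most $2\zeta^2n$ indices. The same holds for $I_0$.

From now on, $\mathcal F_0$ consists of the following vectors and their negatives:

- the all-ones vector;
- the real components of $(\hat V_{jl}/2\nu)_j$ and $(\hat V_{jl}^*\hat V_{jl'}/4\nu^2)_j$, set to zero outside $J_0$;
- the corresponding vectors for $\hat U$ and $I_0$.

Thus $|\mathcal F_0|\le34r^2$.

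**2) Fitting one line.** Let $J\subseteq J_0$ omit at most $n/A$ of the $n$ columns. Consider any row $i$ of an output $(W,Y)$ of Lemma 3.7, supported on $J$. Call it *balanced* if
$$\Big|\sum_{j\in J}(W_{ij}-1)f_j\Big|\le\zeta n\qquad\text{for all }f\in\mathcal F_0.$$
For a balanced row, $\sum_jW_{ij}\le2n$. The matrix $G=\sum_jW_{ij}\hat V_j^*\hat V_j$ is within $8\mu r^2\zeta\le1/4$ of $\sum_{j\in J}\hat V_j^*\hat V_j$ in spectral norm. By (3.8),
$$\sum_{j\notin J}\|\hat V_j\|^2\le2\nu^2n/A+2\zeta^2\le1/4.$$
Hence $G\succeq I/2$. Define the fitted row
$$F_i=\Big(\sum_jY_{ij}\hat V_j\Big)G^{-1}\hat V^*.$$
We claim that
$$\operatorname{rms}\big(F_i-(L_0)_i\big)\le A\Big(\zeta a+\frac1n\sum_jW_{ij}\rho_j\Big), \tag{3.9}$$
where $\rho_j$ refers to column $j$.

Indeed, $L_0=P_UL_1+P_UD$. So $(L_0)_i=x\hat V^*+b$ for some row vector $x$, where $b=(P_UD)_i$. Assumption 3.1 gives $|b_j|\le\sqrt{\mu r}\,\rho_j$ and $\operatorname{rms}(b)\le\sqrt{\mu r}\,\zeta a$. Since $W$ is real,
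$$F_i-(L_0)_i=\Big(\sum_j(W_{ij}b_j+\Xi_{ij})\hat V_j\Big)G^{-1}\hat V^*-b.$$
The terms containing $b_j$ in the sum have total norm at most $2\nu\sqrt{\mu r}\sum_jW_{ij}\rho_j$. Assertion 2 of Lemma 3.7 gives $\|\sum_j\Xi_{ij}\hat V_j\|\le C\sqrt r\,\nu\eta an$. This proves (3.9).

Taking conjugate transposes gives the same construction and estimate for columns.

**3) Certifying most lines.** To use (3.9), we must identify columns with small $\rho_j$. Run the task for the block $\mathcal I=I_0\times J_0$. Then $B=W-1_{\mathcal I}$ satisfies $\|B\|_G\le4\eta n^2$. Let $y$ be given by Proposition 2.1. Call a regular line $v$ *good* if it is balanced and $y_v\le\zeta n$. (The use of this factorization to discard lines follows [14].)

For each $f\in\mathcal F_0$, we have $\sum_i|\sum_jB_{ij}f_j|\le4\eta n^2$, and likewise for columns. Also $\sum_vy_v\le8\eta n^2$. By Markov's inequality, at most $2\zeta^2n$ regular lines are not good.

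Let $K$ be the principal submatrix of $\mathcal H(W)/n$ indexed by the good lines. It is symmetric and nonnegative, with row sums at most $2$. On the good lines, $\mathcal H(B)\preceq\zeta nI$. The spectrum of this submatrix is symmetric about zero, so its norm is at most $\zeta n$. Therefore, for $x\ge0$,
$$\|Kx\|_1\le2\|x\|_1,\qquad \|Kx\|\le\|x\|_1/\sqrt n+\zeta\|x\|.$$
Let $e_v$ be a coordinate vector. By induction, and since $\zeta^k\le1/n$,
$$\|K^ke_v\|\le2^k/\sqrt n+\zeta^k\le2^{k+1}/\sqrt n. \tag{3.10}$$

For a good line $v$, let $t_v$ be the rms difference between its fit from part 2) and the same line of $L_1$. Let $z_v$ be $1/n$ times the total weight $W$ at its crossings with regular lines that are not good. Both numbers are computable. From $\|B\|_G\le4\eta n^2$ we get
$$\sum_vz_v\le2\zeta^2n+8\eta n\le\zeta n.$$
Restrict $\rho$ to the good lines. Since every regular line has error at most $3a$, (3.9) gives
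$$|\rho_v-t_v|\le A\big(\zeta a+3az_v+(K\rho)_v\big).$$
Define the computable vector $s$ by $s_v=t_v+A\zeta a+3Aaz_v$. The last inequality and (3.7) give
$$\rho\le s+AK\rho,\qquad \sum_vs_v\le(2+4A+6A+4A)\zeta an\le16A\zeta an.$$

Put $\bar s=\sum_{l=0}^{k-1}(AK)^ls$. Iterate the first inequality $k$ times, and apply (3.10) with $\|\rho\|\le\sqrt{2n}\,\zeta a$. This yields
$$\rho_v\le\bar s_v+4(2A)^k\zeta a,\qquad \sum_v\bar s_v\le16A(2A)^k\zeta an.$$

Call a good line *certified* if $\bar s_v\le a/A^4$. Since $\zeta\le A^{-10k}$, every certified line satisfies
$$\rho_v\le2a/A^4. \tag{3.11}$$
The total number of lines that are not certified is at most
$$6\zeta^2n+16A^5(2A)^k\zeta n\le n/A.$$

**4) Recovering every line.** Let $I$ and $J$ be the sets of certified rows and columns. For every row $i$, run the task for $\{i\}\times J$. Then, for every column $j$, run the task for $I\times\{j\}$. All the resulting lines are balanced, by assertion 1 of Lemma 3.7. By (3.9) and (3.11), each of the $2n$ fitted lines has rms error at most
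$$A(\zeta a+4a/A^4)\le5a/A^3.$$

Find a matrix $X'$ each of whose lines is within rms distance $5a/A^3$ of the corresponding fit. This is a convex problem, and $L_0$ is feasible. Every line of $X'-L_0$ then has $l_1$-norm at most $\tau=10na/A^3$. By Lemma 3.6, $L''=\mathcal T_{2\tau}(X')$ satisfies
$$\|L''-L_0\|_\infty\le180\mu r\,a/A^3\le a_0/2.\qquad\square$$

It remains to iterate. To reuse the pixels, we apply randomly shifted rounding, a standard device for making an output reproducible [11].

*Proof of Theorem 3.1.* Put $\ell=\lceil16\log_2n\rceil$ and $b_t=2^{\ell+t}a_*$. We run the epochs $t=n,n-1,\dots,0$. The first starts from the zero matrix, whose error is at most $b_n$.

In epoch $t$, apply Theorem 3.8 $\ell$ times. This takes $C\eta^{-2}\log^2n\le\lfloor\eta^{-3}/2\rfloor$ batches, and reduces the error from $b_t$ to $2^{-\ell}b_t$. If a batch budget is exceeded or a subproblem is infeasible, the algorithm returns zero.

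If $t>0$, put $h=b_t/4$ and draw $\xi$ uniformly from $[0,h)$. Apply the map
$$\Gamma_t(x)=h\lfloor(x+\xi)/h\rfloor$$
to all real coordinates of the output, and start the next epoch from the result. We have $\|\Gamma_t(L_0)-L_0\|_\infty\le2h=b_{t-1}$. Moreover, the rounded output differs from $\Gamma_t(L_0)$ with probability at most $16n^22^{-\ell}\le16n^{-14}$.

Compare this procedure with an ideal one that starts each epoch $t<n$ from $\Gamma_{t+1}(L_0)$, using the same random choices. Its starting matrices are independent of $S_0$, so the preceding analysis applies to each of its epochs. The two procedures agree unless an ideal epoch fails or its rounded output differs from $\Gamma_t(L_0)$. The total probability of these events is at most $Cn^{-13}$, and $n$ is large by (3.3).

The last epoch has error at most $a_*$, and $\eta^{-4}\le\sqrt\Lambda$. All steps take polynomial time. □

*Proof of Theorem 3.2.* We work with the ideal last epoch, and let it draw its full budget of batches. Its set $\mathcal U$ of used pixels is then a Bernoulli sample with some rate $u\le\eta/2$. By Proposition 2.3, $\|1_{\mathcal U}-u\mathbf 1\mathbf 1^T\|\le C\sqrt n$.

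Apply Lemma 3.6 and then $\Pi$ to the output of this epoch. We obtain $L$ such that $H=L_0-L$ has components of rank at most $8r$, and
$$\|H\|_\infty\le\gamma\sigma,\qquad \gamma=\eta^{-5}(\alpha n)^{-1/2}\le\eta^3.$$
Take $\epsilon=\sigma$, and let $\kappa=\kappa(0)\ge\alpha/24$, which is now the same for all pixels. Define
$$\Psi=1_{\mathcal U^c}\circ\psi(M-L),\qquad \hat\kappa=n^{-2}\sum_{(i,j)\notin\mathcal U}\varphi(M_{ij}-L_{ij}).$$

Condition on the epoch. Lemma 3.5 and Proposition 2.2 give
$$\|\mathbb E\Psi-(1-u)\kappa H\|\le C\kappa\sigma(r\gamma\sqrt n+n\gamma^3).$$
Proposition 2.3 and (3.2) give $\|\Psi-\mathbb E\Psi\|\le C\sigma\sqrt{n\kappa}$. Lemma 3.5 and Bernstein's inequality give
$$\hat\kappa=(1-u)\kappa\big(1+O(\gamma^2+n^{-1/2})\big).$$
The probabilistic estimates fail with probability at most $Cn^{-20}$. Since $\|H\|\le n\gamma\sigma$, we conclude that
$$\|L+\Psi/\hat\kappa-L_0\|\le C\sigma\big(\sqrt{n/\alpha}+r\gamma\sqrt n+n\gamma^3\big)\le C\sigma\sqrt{n/\alpha}.$$
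The last step uses $r\gamma\le1$ and (3.3).

Let $\hat L$ be the best rank-$r$ approximation of $L+\Psi/\hat\kappa$. Its spectral error is at most twice this bound, and $\hat L-L_0$ has rank at most $2r$. The Frobenius bound follows. □

### 3.4 Lower bounds

*Proof of Theorem 3.3.* By scaling, let $\sigma=1$. For a density $f$, write $I(f)=4\int|\partial_{\mathbf i}\sqrt f|^2$ for its Fisher information in the direction $\mathbf i$. We first choose the laws so that one observed entry has information at most $I_*=C\mathcal J$. Let $\phi$ be a smooth radial density supported in the unit ball, with finite Fisher information.

(a) With probability $\alpha$, draw from $\phi$. Otherwise, draw from a fixed smooth radial density of finite information on $\{1\le|x|\le2\}$, dilated by $1/\alpha$. Even when the choice is revealed, the information is at most $C(\alpha+\alpha^2)$.

(b) For $T>1$, let $p(x)=\min\{1,\log_+(T/|x|)/\log T\}$ on $\mathbb R^2$. Choose $T$ so that $\int p^2=\pi/\alpha$. Then $T\ge\alpha^{-1/2}$. The density $f=\alpha p^2/\pi$ gives mass $\alpha$ to the unit disc, and $I(f)\le8\alpha/\log T$.

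(c) Take $\alpha\phi+(1-\alpha)N(0,s^2I_3)$ with $s=\alpha^{-2/3}$. Its marginal is $\alpha\phi_1+(1-\alpha)g_s$, where $\phi_1$ is smooth and supported in $[-1,1]$, and $g_s$ is the Gaussian density. Since $g_s\ge c/s$ on $[-1,1]$, the information of the marginal is at most
$$C\alpha^2\int\frac{(\phi_1')^2}{g_s}+C\int\frac{(g_s')^2}{g_s}\le C(\alpha^2s+s^{-2})\le C\alpha^{4/3}.$$

(d) Take a centered Gaussian with standard deviation $1/(4\alpha)$.

We now apply Assouad's argument. Put $m=n/r$ and $t=(mI_*)^{-1/2}$. Let $E\in\{0,1\}^{n\times r}$ be the indicator matrix of a partition of $[n]$ into $r$ sets of size $m$. For $\Theta\in\{0,1\}^{n\times r}$, set
$$L_\Theta=\mathbf i\,t\,(10rE+\Theta)E^T.$$
The matrix $10rE+\Theta$ has row norms at most $11r$ and least singular value at least $9r\sqrt m$. So Assumption 3.1 holds with $\mu=2$. Also $\|L_\Theta\|_\infty\le11rt\le Cn^2$.

Changing one bit of $\Theta$ shifts $m$ entries by $t\mathbf i$. The squared Hellinger distance $\int(\sqrt f-\sqrt g)^2$ between the two data distributions is at most $mt^2I_*/4=1/4$. Their total variation distance is therefore at most $1/2$.

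Draw $\Theta$ uniformly, and decode each bit from $\hat L$ by choosing the nearer of its two possibilities. Each bit is wrong with probability at least $1/4$. So at least $nr/8$ bits are wrong with probability at least $1/7$. Each wrong bit contributes at least $mt^2/4=1/(4I_*)$ to the squared error. Some fixed $\Theta$ therefore satisfies the stated bound. □

*Proof of Proposition 3.4.* Optimality requires a matrix $G\in\partial\|L_0\|_*\cap\lambda\,\partial\|S_0\|_1$. The first inclusion gives $G\mathbf 1=\mathbf i\mathbf 1$, so all rows of $G$ have the same sum. The second gives $G_{ij}/\lambda=(S_0)_{ij}$ on the support of $S_0$, and $|G_{ij}|/\lambda\le1$ elsewhere.

Consequently, $|\sum_j((S_0)_{1j}-(S_0)_{2j})|$ is at most the number of zeros in the first two rows of $S_0$. This necessary condition does not involve $\lambda$. The number of zeros is $o(\sqrt n)$ in probability. By the central limit theorem, the sum divided by $\sqrt n$ converges to a nondegenerate Gaussian vector. So the condition fails with probability tending to one. □

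## 4 Conclusion

Under independent channel-symmetric errors, and for $\mu r=n^{o(1)}$, an incoherent low-rank quaternion matrix can be recovered in polynomial time almost as well as if the corrupted pixels were known. For real matrices, and for methods that treat the channels separately, this is impossible by a polynomial margin. The advantage comes from having at least three channels in each pixel. Quaternion multiplication enters only through the notion of rank.

The results do not contain the stability theorem of [15], which allows much larger ranks, outliers without symmetry, and noise bounded only in Frobenius norm. Our algorithm has large constants and is not proposed as a practical method. We leave open whether $\Lambda$ can be reduced to a polynomial in $\mu r\log n$, and whether Theorem 3.2 holds without identical distributions.
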